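# State Merging for the Inference of Regular Languages from Incomplete Presentations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vázquez de Parga, García and Ruiz proved that every algorithm of their family *WASRI*, which merges states in an arbitrary order, identifies the regular languages from complete presentation. We weaken the hypothesis of completeness as far as identification allows, at the price of a mild restriction on the merges. Call a set of words *thin* if it contains no infinite regular language. If the words that are never presented form a thin set, then every *anchored* algorithm of the family converges to an automaton that is correct on all presented words and on all but finitely many others. The presented words may be arbitrarily sparse. For an omitted set that is not thin, no algorithm has this guarantee. Both *WASRI1* and *RPNI* can diverge when a thin set is omitted.

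We also give a polynomial time algorithm, outside the family, that finds the target up to finitely many words whenever the omitted set is thin. The number of examples it needs is polynomial in the size of the minimal *DFA* and does not depend on the omitted set. The length of the examples does depend on that set, and we show that it must.

## 1 Introduction

The convergence of state merging algorithms is usually proved by exhibiting certain short words that force the right merges. This is so for *RPNI* [16], which needs polynomial time and data in the sense of [5]. The algorithm *DeLeTe2* [6] relies on a set of the same kind. Vázquez de Parga, García and Ruiz [19] showed that with non deterministic automata the order of the merges can be left free. Every algorithm of their family *WASRI* identifies the regular languages in the limit [19, Theorem 2]. This was later extended to merges over the whole sample [9]. These results concern complete presentations, in which every word eventually appears with its label.

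Here an adversary chooses a set of words that will never appear, and the algorithm is not told which. Incomplete data have been studied for the inference of programs and grammars in [8,13]. For automata, the closest results use queries. Angluin, Kriķis, Sloan and Turán [2] allow adversarial omissions, with a running time that depends on the total size of the omitted set. Bshouty and Owshanko [3] treat random omissions, and Chen et al. [4] treat omitted sets that are regular. For general omissions one can search for a smallest consistent *DFA*. This converges by Gold's enumeration argument [10], but the search is NP-hard [11]. Current algorithms of this kind use SAT or SMT solvers [14,15], and the query bounds in [14] are exponential.

We show that free merging still works without such a search, provided that some runs begin by closing one loop and leave that loop alone until their last phase. We call these algorithms *anchored*. A set is *thin* if it has no infinite regular subset. Our results are the following.

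- If the omitted set is thin, every anchored algorithm converges to the target up to finitely many omitted words (Theorem 1). The condition on the omitted set is necessary for any algorithm. Convergence to a consistent automaton needs even less, since positive words may be omitted without restriction.
- With a bounded search added, the algorithms converge to a consistent automaton whatever is omitted (Theorem 2).
- If the omitted set is thin, a polynomial time algorithm finds the target up to finitely many words from polynomially many examples, whose lengths depend on the omitted set (Theorem 3). The same holds inside an unknown regular domain. This algorithm is not in *WASRI*, where no such bound is possible. We know of no earlier polynomial bound that allows an infinite, non regular set of adversarial omissions.

Section 2 fixes the notation and section 3 studies anchored automata. Section 4 defines the family and proves its convergence. Section 5 gives examples on which *WASRI1* and *RPNI* diverge. Section 6 proves the polynomial bound, and section 7 concludes.

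## 2 Definitions and Notation

### 2.1 Finite Automata

We fix a finite alphabet $\Sigma$ and write $\lambda$ for the empty word. The residual of a language $K$ by $u$ is $u^{-1}K=\{y:uy\in K\}$. Two languages are *almost equal* if their symmetric difference is finite. In a complete *DFA*, $\delta(w)$ denotes the state reached by $w$.

For a word $x$, let $\mathcal A_x$ be the path automaton that accepts only $x$. Its states are the prefixes of $x$. *Merging* two states identifies them and keeps all transitions and all initial and final marks. Merges are not propagated, and they never remove a word from the language. A *quotient* is the result of a sequence of merges.

An automaton *avoids* a set $N$ if it accepts no word of $N$. It is *irreducible for* $N$ if it avoids $N$ and no merge of two distinct states preserves this. The next bound follows from [19, Proposition 1]. We include a direct proof.

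**Proposition 1.** *If $N$ is accepted by a complete DFA with $n$ states, every automaton irreducible for $N$ has at most $2^n$ states.*

*Proof.* For a state $q$ of the automaton, let $S(q)$ be the set of all $\delta(w)$ such that $w$ leads from an initial state to $q$. If $q$ is initial, $S(q)$ contains $\delta(\lambda)$. If $(q,a,q')$ is a transition, the letter $a$ maps $S(q)$ into $S(q')$. If $q$ is final, $S(q)$ contains no final state of the *DFA*. Any automaton whose states carry sets with these three properties avoids $N$, and the properties survive the merge of two states with the same set. Hence the sets $S(q)$ are all different. ∎

### 2.2 Grammatical Inference

A *presentation* of a regular language $L$ is a sequence of words, each correctly labelled as positive or negative. We denote it by the pair $(P,N)$ of the sets of positive and negative words that occur in it. The words outside $P\cup N$ are *omitted*. A *separator* is a finite automaton that accepts all of $P$ and avoids $N$.

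A *sample* of the presentation is a pair $D=(D_+,D_-)$ of finite sets $D_+\subseteq P$ and $D_-\subseteq N$. Its size $\|D\|$ is the sum of $|x|+1$ over its words.

An algorithm receives the growing samples of a presentation, and it *converges* if its hypothesis is eventually constant. For merging algorithms we use the usual convention that a hypothesis is replaced only when the sample contradicts it. Suppose that there is a sample $S$ such that the output on every sample containing $S$ is a separator. Then the algorithm converges to a separator, because after $S$ has appeared the hypothesis changes at most once.

## 3 Automata Anchored at a Loop

**Definition 1.** *A* pump *is a triple $\pi=(u,v,z)$ of words with $v\ne\lambda$. Its size is $|\pi|=|uvz|$ and its words are $\pi_j=uv^jz$, for $j\ge1$. A set is* thin *if it contains no infinite regular language.*

Infinite thin sets are also called REG-immune (see [7]). By the pumping lemma, a set is thin if and only if every pump has a word outside it.

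A thin set can contain nearly every word. Put
$$M=\{i!+i: i\ge2\}.$$
This set meets every infinite arithmetic progression, since $i!+i\equiv i \pmod d$ for $i\ge d$. So the words whose length is not in $M$ form a thin set. One can also list all pumps and present just one word from each, as long as one pleases. The omitted set is then thin, although the presented words are arbitrarily sparse.

**Proposition 2.** *If the omitted set is thin, every separator accepts a language almost equal to $L$. If $Z$ is not thin, no algorithm converges to a language almost equal to the target on all presentations of regular languages with omitted set $Z$.*

*Proof.* The words on which a separator and $L$ disagree form a regular set of omitted words. This gives the first claim. If $Z$ contains an infinite regular language $T$, then $\emptyset$ and $T$ have the same presentations with omitted set $Z$, and no language is almost equal to both. ∎

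**Definition 2.** *An* anchor *of a word $x$ is a factorization $x=uv\sigma s$ with $v\neq\lambda$ and $\sigma\in\Sigma$. It is* admissible for $N$ *if $uv^*\sigma s\cap N=\emptyset$. In that case, an* automaton anchored there *is any quotient of $\mathcal A_x$ obtained in the following three phases, using only merges after which $N$ is still avoided.*

1. *Merge the states $u$ and $uv$.*
2. *Merge among the states that come from prefixes of length at least $|uv\sigma|$, in any order, until no such merge is possible.*
3. *Merge any states, in any order, until the automaton is irreducible for $N$.*

When $N$ is not regular, automata irreducible for $N$ can be arbitrarily large. A suitable anchor restores the bound.

**Proposition 3.** *Let $K$ be accepted by a complete DFA with $n$ states, and let $N\subseteq K$ be such that $K-N$ is thin. Every word $x\notin K$ with $|x|>n$ has an anchor, admissible for $N$, such that all automata anchored there have at most $n+2^n$ states.*

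*Proof.* Two prefixes of $x$ of length at most $n$ reach the same state. So there is an anchor $x=uv\sigma s$ with $|uv|\le n$ and $\delta(u)=\delta(uv)$. Put
$$N'=\{y: uv^*\sigma y\cap N\ne\emptyset\}.$$
We claim that $N'=(u\sigma)^{-1}K$. All the words of $uv^*\sigma y$ reach the same state. If $u\sigma y\notin K$, none of them is in $K$, so none is in $N$. If $u\sigma y\in K$, they form an infinite regular subset of $K$, which meets $N$ because $K-N$ is thin. This proves the claim. Since $x\notin K$, it also shows that the anchor is admissible.

During phase 2 the automaton has two parts. The first has $|uv|$ states and consists of a path labelled $u$ followed by a cycle labelled $v$. The second is a quotient $\mathcal B$ of $\mathcal A_s$. The only transition between the parts is labelled $\sigma$ and goes from $u$ to the initial state of $\mathcal B$. The language accepted is therefore $uv^*\sigma L(\mathcal B)$, and it is disjoint from $N$ exactly when $\mathcal B$ avoids $N'$.

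At the end of phase 2, then, $\mathcal B$ is irreducible for $N'$. By the claim, $N'$ has a complete *DFA* with $n$ states, so $\mathcal B$ has at most $2^n$ states by Proposition 1. Phase 3 cannot increase the number of states. ∎

## 4 A Family of Algorithms for Incomplete Presentations

### 4.1 The Anchored Family

Algorithm 1 describes the family. Without line (a) it is the scheme *WASRI* of [19], including the selection and deletion of automata allowed there. So every anchored algorithm belongs to *WASRI*.

The order of the positive words is not specified in the scheme of [19]. We take it to be a fixed well-order of $P$, such as the length-lexicographic order or the order of first appearance. All other choices are free, and they may depend on the sample.

---

**Algorithm 1.** Anchored scheme

**Input:** $(D_+,D_-)$.
**Output:** An *NFA* consistent with $(D_+,D_-)$.
**Method:**

1. Let $\mathcal C$ be the empty collection of automata.
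2. While $\mathcal C$ does not accept all of $D_+$, take the first word $x\in D_+$ that it does not accept, and do the following.
   - (a) For each anchor of $x$ admissible for $D_-$, build an automaton anchored there.
   - (b) Build any other quotients of $\mathcal A_x$ irreducible for $D_-$, so that at least one automaton has been built.
   - (c) Add to $\mathcal C$ any set of the automata just built that includes one with the fewest states.
3. Optionally, delete automata from $\mathcal C$ as long as $D_+$ remains accepted.
4. Return the disjoint union of $\mathcal C$.

---

A word $x$ has fewer than $|x|^2+1$ anchors. A refused merge remains impossible after further merges, so each anchor needs $O(|x|^2)$ tests against $D_-$. Thus the family has members that run in polynomial time.

Which sets of automata may be added for $x$ depends only on $x$ and on which quotients of $\mathcal A_x$ avoid the negative words. We call any restriction of *WASRI* with this property a *rule*. A rule also makes sense for an infinite set of negative words. The following criterion is a uniform version of the argument in [19, Propositions 2 and 3].

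**Proposition 4.** *Fix a rule and a presentation $(P,N)$. Suppose there is $b$ such that, for each $x\in P$, every set that the rule allows for $x$ with negative words $N$ contains an automaton with at most $b$ states. Then there is a sample $S$ such that every run that follows the rule on a sample containing $S$ outputs a separator.*

*Proof.* Call a run of step 2 *ideal* if it uses $(P,N)$ in place of $(D_+,D_-)$. Each iteration adds an automaton with at most $b$ states that accepts a word not accepted before. This automaton is not isomorphic to any earlier one, so the number of iterations is bounded. Each iteration has finitely many possible outcomes. Hence only finitely many collections occur in ideal runs.

Consider all subcollections of these collections. For each one that does not accept all of $P$, put in $S_+$ the first word of $P$ that it misses. For each $x\in S_+$ and each quotient of $\mathcal A_x$ that does not avoid $N$, put in $S_-$ a word of $N$ that it accepts. Both sets are finite.

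Let $D$ contain $S$. We show by induction that every run on $D$ is ideal. Suppose that the current collection $\mathcal C$ occurs in an ideal run. If it accepts all of $P$, both runs stop. Otherwise the first word $x$ of $P$ that it misses is in $S_+$, so $x$ is also the first word of $D_+$ that it misses. A quotient of $\mathcal A_x$ avoids $D_-$ if and only if it avoids $N$. So the rule allows the same sets in both runs, and the next collection also occurs in an ideal run.

It follows that every automaton built avoids $N$. After step 3 we have a subcollection that accepts $D_+\supseteq S_+$. By the definition of $S_+$, it accepts all of $P$. ∎

If $N$ is regular, Proposition 1 supplies the bound $b$ with no restriction on *WASRI*. For complete presentations this is Theorem 2 of [19]. With anchors, far fewer negative words suffice.

**Theorem 1.** *Let $(P,N)$ be a presentation of a regular language $L$.*

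1. *Suppose that some regular language $K$ contains $N$, is disjoint from $P$, and is such that $K-N$ is thin. Then every anchored algorithm converges to a separator.*
2. *In particular, if the omitted set is thin, every anchored algorithm converges to an automaton that agrees with $L$ on all presented words and on all but finitely many omitted words.*

*Proof.* Let $K$ have a complete *DFA* with $n$ states, and let $x\in P$. If $|x|\le n$, every quotient of $\mathcal A_x$ has at most $n+1$ states. If $|x|>n$, Proposition 3 shows that line (a), applied with negative words $N$, builds an automaton with at most $n+2^n$ states. Line (c) keeps one that is no larger. So Proposition 4 applies with $b=n+2^n$, which proves the first part. For the second, take $K=\Sigma^*-L$ and use Proposition 2. ∎

By Proposition 2, the thin sets are exactly the omitted sets for which the regular languages can be identified up to finitely many words. The finitely many exceptions cannot be avoided, since changing $L$ on one omitted word does not change the presentation.

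### 4.2 Arbitrary Omissions

For other omitted sets one can still ask for convergence to a separator. The family contains algorithms that achieve this in every case. They use an exhaustive search that is slowed down to fit in polynomial time, a device discussed by Pitt [17].

Let $m(x)$ be the largest integer $m\ge1$ with $m^{|\Sigma|m}\le|x|+1$. An anchored algorithm is *searching* if line (b) includes the following work. For each complete deterministic transition table on $\{1,\dots,m(x)\}$, with initial state 1, merge the prefixes of $x$ that reach the same state. If the quotient avoids $D_-$, continue merging in any order until it is irreducible. This adds at most $|x|+1$ runs for each word, and it defines a rule.

**Theorem 2.** *Every searching algorithm converges to a separator on every presentation of a regular language, whatever the omitted set is.*

*Proof.* Let $L$ have a complete *DFA* with $n$ states, and let $x\in P$. If $m(x)\ge n$, the table of that *DFA*, padded with unreachable states, is among those tried. The resulting quotient has at most $n$ states. It accepts only words $w$ with $\delta(w)=\delta(x)$, so it avoids $N$. If $m(x)<n$, then $\mathcal A_x$ has fewer than $n^{|\Sigma|n}$ states. So Proposition 4 applies with $b=n^{|\Sigma|n}$. ∎

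The search is guaranteed to help only on words of length exponential in $n$. The anchors of Proposition 3 are available on all words longer than $n$.

## 5 Two Examples

Both examples use $\Sigma=\{a,b\}$ and the set $M$ of section 3. This set has no two consecutive elements and its gaps tend to infinity. In particular, its complement also meets every infinite arithmetic progression.

### 5.1 WASRI1 Diverges

The algorithm *WASRI1* [19] numbers the states of $\mathcal A_x$ from $0$ to $|x|$ and takes them in that order. It merges each one with the first earlier state for which $D_-$ is still avoided, if there is one.

Let $L=P=a\Sigma^*$ and $N=\{y\in b\Sigma^*:|y|\in M\}$. The omitted set is thin. We show that *WASRI1* never outputs a separator, and so cannot converge.

Suppose that an output avoids $N$, and consider one of its automata, built from $x=x_1\cdots x_m$. Every merge that was performed kept $N$ avoided, and every merge that was refused would have accepted a word of $N$. We may therefore assume that the tests were made against all of $N$.

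Call a position $j$ *bad* if $x_{j+1}=b$ and $x_{j+1}\cdots x_m\notin N$. Before the first bad position, no transition labelled $b$ leaves state 0. Indeed, a position followed by $b$ cannot be merged with 0, since its suffix is in $N$. Every other position is merged with 0, since the result accepts no word that starts with $b$.

Suppose that there is no bad position. Then $x$ has no factor $bb$, because $M$ has no consecutive elements. So every transition labelled $b$ ends in state 0, and the automaton accepts no word with a factor $bb$.

Now let $j$ be the first bad position, and put $y=x_{j+1}\cdots x_m$. Position $j$ is merged with 0, since $y$ is then the only accepted word that starts with $b$. After this, all positions up to $j$ lie on a closed walk through 0. Any merge of a later position would create a cycle through some transition of the path labelled $y$. The automaton would then accept an infinite regular subset of $b\Sigma^*$, which meets $N$. So no further merge occurs, and every accepted word ends with $y$.

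In both cases the automaton accepts at most one word of $abba^*$. A finite collection of such automata cannot accept $P$. Thus Theorem 1 fails for the unrestricted family.

### 5.2 RPNI Diverges

Let $L$ consist of the nonempty words whose first and last letters coincide. Present $ay$ when $|y|\in M$, and present $by$ when $|y|\notin M$. The words of a pump share their first letter and their lengths form an arithmetic progression. So the omitted set is thin.

Once $a$ and $b$ are states of the prefix tree, *RPNI* first tries to merge $a$ with $\lambda$, and then $b$ with $\lambda$. If both attempts fail, it tries to merge $b$ with $a$. This succeeds, because no $y$ has both $ay$ and $by$ in the sample. Hence the output identifies two of the states $\lambda,a,b$. No deterministic separator does so:

- If $\delta(a)=\delta(\lambda)$, choose $m\notin M$ and $j\ge1$ with $j+m\in M$. The positive word $b^{m+1}$ and the negative word $a^jb^{m+1}$ reach the same state.
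- If $\delta(b)=\delta(\lambda)$, choose $m\in M$ and $j\ge1$ with $j+m\notin M$. The same happens with $a^{m+1}$ and $b^ja^{m+1}$.
- If $\delta(a)=\delta(b)$, then for $m\ge1$ this state accepts $a^m$ exactly when $m\in M$. But $\{a^m:m\in M\}$ is not regular.

## 6 Polynomial Time and Data

No algorithm of *WASRI* can work with polynomially many examples, even when nothing is omitted and only almost equality is required. Take $L=\{a,b\}^mc^*$. Once enough negative words are added to a sample, no merge can put a transition labelled $a$ or $b$ on a cycle. Each positive word then contributes to only one of the $2^m$ sets $wc^*$. In this section we leave the family, but we keep its idea of obtaining information through loops.

We allow the presentation to be confined to an unknown regular domain. Let $R$ be a regular language such that
$$P\cup N\subseteq R\qquad\text{and}\qquad R-(P\cup N)\text{ is thin.}\tag{1}$$
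Let $n$ be the number of states of a complete *DFA* in which $\delta(w)$ determines both whether $w\in L$ and whether $w\in R$. When the omitted set is thin we can take $R=\Sigma^*$, and $n$ is the size of the minimal complete *DFA* of $L$.

Define $\chi(w)=1$ on $R\cap L$, $\chi(w)=0$ on $R-L$, and $\chi(w)=\bot$ outside $R$. A third value for such words is also used in [4]. For a pump $\pi$, let $\varphi(\pi)$ be the label of its shortest presented word, or $\bot$ if it has none. By (1),
$$\text{if }\chi\text{ is constant on the words of }\pi,\text{ then }\varphi(\pi)\text{ is that constant.}\tag{2}$$

**Definition 3.** *The* gap *$g(m)$ is the least integer $\ell\ge m$ such that every pump of size at most $m$ that has a presented word has one of length at most $\ell$.*

Ron and Rubinfeld [18] use the labels of other words to correct randomly corrupted labels of a *DFA*. The next proposition has a similar purpose but makes no statistical assumption. The difficulty is that we do not know which factors of a word are loops of the *DFA*. We test the candidates in the first half of the word by pumping in the second half.

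**Proposition 5.** *There is a deterministic polynomial time procedure $\mathrm{Rec}$ that, given only a word $w$ of length $\ell$, consults $\varphi$ on $O(\ell^6)$ pumps of size at most $\ell^2$, and returns $\chi(w)$ whenever $\ell\ge2n^2$.*

*Proof.* Write $w=ht$ with $|h|=\lfloor\ell/2\rfloor$. For words $y,y'$, write $y\approx y'$ if for every factorization $t=t_1t_2t_3$ with $t_2\ne\lambda$ there is $p$, $1\le p\le\ell$, such that
$$\varphi(yt_1,t_2^p,t_3)=\varphi(y't_1,t_2^p,t_3).$$
The procedure finds the first factorization $h=uvs$ with $v\ne\lambda$ such that $uv^es\approx h$ for all $1\le e\le\ell$. It returns $\varphi(u,v,st)$, or $\bot$ if there is no such factorization. The bounds on the number and size of the pumps are immediate. Suppose now that $\ell\ge2n^2$.

(i) *If $y\approx y'$, then $\chi(yt)=\chi(y't)$.* The word $t$ has more than $n^2$ prefixes $t'$. So two of them, $t_1$ and $t_1t_2$, give the same pair $(\delta(yt'),\delta(y't'))$. For this factorization and every $p$, the function $\chi$ is constant on each of the two pumps, with values $\chi(yt)$ and $\chi(y't)$. By (2) these values are equal.

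(ii) *If $\delta(y)=\delta(y')$, then $y\approx y'$.* Fix a factorization of $t$. The sequence $\delta(yt_1t_2^i)$, $i\ge0$, has preperiod $\tau$ and period $\rho$ with $\tau+\rho\le n$. Let $p$ be the least positive multiple of $\rho$ that is at least $\tau$. Then $p\le n$, and all the words of the two pumps reach the same state. Now apply (2).

Since $|h|\ge n$, there is a factorization $h=uvs$ with $v\ne\lambda$ and $\delta(u)=\delta(uv)$. It passes the test by (ii). Conversely, take any factorization that passes. By (i), $\chi(uv^est)=\chi(w)$ for $1\le e\le\ell$. Every state $\delta(uv^e)$ with $e\ge1$ already occurs for some $1\le e\le n$. So $\chi$ has the constant value $\chi(w)$ on the pump $(u,v,st)$, and by (2) this value is returned. ∎

Order the pumps by size, breaking ties lexicographically.

**Proposition 6.** *Let $H$ be a complete DFA with $|H|$ states, let $r\ge1$, and put $d=n|H|(r+1)$. Let $W$ be the set of words of $R$ of length at least $r$ on which $H$ and $L$ disagree.*

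1. *If $W$ has no presented word, all its words are shorter than $d$.*
2. *Otherwise, let $\pi$ be the first pump of size at least $r$ that has a presented word in $W$. Then $|\pi|<2d$, some $\pi_j$ with $j\le d$ is in $W$, and $\pi$ has a presented word in $W$ of length at most $g(4d^2)$.*

*Proof.* The set $W$ is accepted by a complete *DFA* with $d$ states. If $W$ is finite, its words are shorter than $d$, and each $x\in W$ is a word of the pump $(\lambda,x,\lambda)$. If $W$ is infinite, it has a word with length in $[d,2d)$, and so it contains all the words of a pump of that size. By (1), one of them is presented. This proves the first part and the bound $|\pi|<2d$.

Let $\pi=(u,v,z)$, and let $\pi_j\in W$ be presented. If $j\le d$, its length is at most $2d^2$ and we are done. If $j>d$, consider the states that the *DFA* of $W$ reaches on $u,uv,uv^2,\dots$. The state reached on $uv^j$ lies in the periodic part of this sequence. So there are $1\le i\le d$ and $1\le p\le d$ such that $\pi_{i+pe}\in W$ for all $e\ge0$. In particular $\pi_i\in W$. The pump $(uv^i,v^p,z)$ has size at most $4d^2$, and its words are words of $\pi$ that lie in $W$. By (1) it has a presented word, hence one of length at most $g(4d^2)$. ∎

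We use Angluin's deterministic algorithm $L^*$ [1]. Suppose its membership queries are answered, and its conjectures refuted, according to a language whose minimal complete *DFA* has $k$ states. Then all its conjectures are complete *DFA*s with at most $k$ states. It reaches a correct one in time polynomial in $k$ and in the length of the longest counterexample.

Algorithm 2 simulates $L^*$ on a sample, following an idea of Goldman and Mathias [12]. Let $\varphi_D$ be defined like $\varphi$, using only the words of $D$. Put $\alpha_r(w)=1$ if $|w|\ge r$ and $\mathrm{Rec}$, run with $\varphi_D$, returns 1 on $w$. Otherwise put $\alpha_r(w)=0$.

---

**Algorithm 2**

**Input:** $D=(D_+,D_-)$.
**Output:** A *DFA* consistent with $D$.
**Method:** For $m=1,2,\dots$ and $r=1,\dots,m$, perform stage $(r,m)$. It runs $L^*$ from the start for at most $m$ steps, as follows.

1. Answer a membership query $w$ with $\alpha_r(w)$.
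2. On a conjecture $H$, find the first pump $\pi$ of size at least $r$ that has a word of $D$ misclassified by $H$.
   - If there is none, stop and return the minimal *DFA* of $(L(H)\cup D_+)-D_-$.
   - Otherwise, give as counterexample the first of $\pi_1,\dots,\pi_m$ on which $H$ and $\alpha_r$ disagree. If there is none, end the stage.

---

**Theorem 3.** *Algorithm 2 runs in time polynomial in $\|D\|$ on every sample. There is a polynomial $q$, depending only on $\Sigma$, with the following property. Every presentation that satisfies (1) has a sample $S$ of at most $q(n)$ words, each of length at most $g(q(n))$, such that on every sample containing $S$ the output agrees with $L$ on all words of $R$ of length at least $q(n)$. Moreover, the outputs converge to a separator. The algorithm is not given $n$, $R$ or $g$.*

*Proof.* *Running time.* A word $x$ belongs to $O(|x|^3)$ pumps, and they can be listed in polynomial time. So a stage takes time polynomial in $m$ and $\|D\|$. Consider a stage with $r=\|D\|+2$. Algorithm $L^*$ asks about $\lambda$ and the letters, receives negative answers, and conjectures the empty language. No pump of size at least $r$ has a word of $D$, so the algorithm stops. Hence it never goes beyond $m=\|D\|+O(1)$.

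*The ideal run.* Consider the run with $(P,N)$ in place of $D$, so that $\varphi_D=\varphi$. Put $r_0=2n^2$. By Proposition 5, $\alpha_{r_0}$ is the characteristic function of
$$L_0=\{w\in L\cap R:|w|\ge r_0\}.$$
This language has a complete *DFA* with $n(r_0+1)$ states. In a stage with $r=r_0$, all answers and counterexamples are correct for $L_0$, so no conjecture has more states than that.

Put $d_0=n^2(r_0+1)^2$ and let $m\ge d_0$. Whenever step 2 finds a pump in stage $(r_0,m)$, Proposition 6 shows that it also finds a counterexample, of length at most $2d_0^2$. Let $m_0\ge d_0$ bound the time that $L^*$ needs to conjecture $L_0$ with such counterexamples. We can take $m_0$ polynomial in $n$. A conjecture for $L_0$ misclassifies no presented word of length at least $r_0$. Therefore the ideal run stops no later than stage $(r_0,m_0)$.

*The sample.* The ideal run has at most $m_0^2$ stages. Each has at most $m_0$ queries and conjectures. The queries have length at most $m_0$ and the conjectures have at most $m_0$ states. Proposition 6 thus applies throughout with $d\le d_1=nm_0(m_0+1)$. It follows that $\mathrm{Rec}$ is called polynomially many times, on words of length at most $2d_1m_0$.

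We put two kinds of words in $S$. For each pump consulted by $\mathrm{Rec}$ in the ideal run, we take its shortest presented word, if it has one. For each pump found in step 2, we take a misclassified presented word of that pump of length at most $g(4d_1^2)$, which exists by Proposition 6. The number and the lengths of these words are as claimed.

*Correctness.* Let $D$ contain $S$. By induction on its steps, the run on $D$ coincides with the ideal run up to the final conjecture. Indeed, $\varphi_D=\varphi$ on every pump consulted. In step 2, the pumps that qualify for $D$ also qualify for $(P,N)$. If any pump qualifies for $(P,N)$, the first one qualifies for $D$, by the choice of $S$.

So the run stops with a conjecture $H$ and a value $r$ that do not depend on $D$, and $H$ misclassifies no presented word of length at least $r$. By the first part of Proposition 6, $H$ agrees with $L$ on all words of $R$ of length at least $d_1$. Adding $D_+$ and removing $D_-$ only corrects errors. Finally, $H$ misclassifies only finitely many presented words. Once they have all appeared, the output is a fixed separator. ∎

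When $g$ is bounded by a fixed polynomial, the total size of $S$ is polynomial in $n$. In general the gap has to appear in the bound.

**Proposition 7.** *Fix a thin omitted set and $n\ge3$. Suppose an algorithm has, for each language $L$ with a complete DFA of at most $n$ states, a sample $S_L$ such that its output on every sample containing $S_L$ is almost equal to $L$. Then some $S_L$ has a word of length at least $g(n-2)$.*

*Proof.* Choose a pump $(u,v,z)$ of size at most $n-2$ whose shortest presented word has length $g(n-2)$, and let $T=uv^+z$. If $v=\sigma v'$ and $z=\sigma z'$, the pump $(u\sigma,v'\sigma,z')$ has the same size and the same words. So we may assume that $z$ is empty or starts with a different letter from $v$. Then $\mathcal A_{uvz}$, with one transition added to repeat $v$ and with a sink, is a complete *DFA* for $T$ with at most $n$ states.

If neither $S_\emptyset$ nor $S_T$ had a word of $T$, their union would be a sample for both languages. The output on it would be almost equal to both $\emptyset$ and $T$, which is impossible. ∎

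## 7 Conclusions

The convergence theorem of [19] does not extend to all of *WASRI* when words are omitted, since *WASRI1* can diverge. Protecting one loop during the merges repairs this. All anchored algorithms identify the regular languages up to finitely many words whenever the omitted set is thin, and no algorithm can do so for any other omitted set. Outside the family, the same approximation can be reached in polynomial time from polynomially many examples, whose lengths are governed by the gap.

We have made no attempt to reduce the degree of the polynomial in Theorem 3, and we have run no experiments. It also remains open whether the convergence of Theorem 2 can be obtained by a merging rule that does not enumerate small automata.
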